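\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Tight Bounds on Supply--Return Asymmetry in District Heating
  Networks Beyond Power-Law Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \noindent
  Corresponding supply and return pipes of a district heating network carry
  equal mass flows if they are hydraulically identical, and global
  optimization methods exploit this symmetry. This paper determines how much
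  of it survives if the friction losses of corresponding pipes differ by a
  factor of at most $e^\eps$, where $\eps\le1$. The friction laws may have a
  local exponent that varies in an interval
  $[\alpha,\beta]\subseteq[1,2]$, as for the turbulent Colebrook--White law.

  Let $\kappa=\beta/\alpha-1$. In a network with $c$ independent cycles,
  corresponding flows differ by at most a share
  $O(\eps\min\{c^{1/3}+\kappa^2c,\ \sqrt L+\kappa L\})$ of the total flow.
  Here, $L$ is the logarithm of the number of pipes times the ratio of the
  extreme pipe resistances. For each individual law, and for $c$ and $L$
  above absolute constants, a network with one supplier and one consumer
  attains this bound up to an absolute factor, until the share reaches a
  constant that depends on the law.

  Consequently, for every such law that is not a power law, $O(1/\eps)$
  pipes suffice for a pipe to carry a constant share of the total flow
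  against the direction predicted by symmetry. A power law needs
  $\Omega(\eps^{-3})$ cycles for this.
\end{abstract}

\section{Introduction}

A district heating network consists of a supply part and a return part with
the same topology. Pfetsch, Rehlich, Steinke, and Ulbrich~\cite{PRSU} prove
that corresponding pipes of the two parts carry the same mass flow, provided
that they have the same friction coefficient. They add these equations to a
mixed-integer nonlinear model as one of several ingredients that accelerate
spatial branch-and-bound. Friction is modeled by the formula of Nikuradse,
which makes the pressure loss a quadratic function of the flow. The formula of
Colebrook and White~\cite{Colebrook} is set aside there, since it is more
complicated and adds little accuracy.

In practice, two corresponding pipes never have exactly the same resistance,
for instance because of fittings and deposits. One would therefore like to
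improve the symmetry theorem to a stable version, in which nearly equal pipes
carry nearly equal flows. Such a version would give linear inequalities that
replace the equations. This paper asks how strong these inequalities can be.
The answer turns out to depend on the choice between the two friction
formulas.

The dependence of network flows on pipe data has been studied from several
sides. For linear networks, the derivative of a current with respect to a
resistance is a product of two currents, see, e.g.,
Rossignol~\cite{Rossignol}. Sums of absolute values of such transfer currents
are estimated by Schild, Rao, and Srivastava~\cite{SRS}. The spanning forest
formula yields a perturbation bound for hitting distributions that is linear
in the number of nodes, see, e.g., Guha~\cite{Guha}. For water networks, Taha
and Kazma~\cite{TK} give local estimates for parameter changes, with constants
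that depend on the network. Klimm et al.~\cite{KPRS} consider changes of the
demands in potential-based flows. We are not aware of earlier tight worst-case
bounds for friction laws whose exponent varies with the flow.

This paper gives such bounds for all laws whose local exponent
$mh'(m)/h(m)$ stays in an interval $[\alpha,\beta]\subseteq[1,2]$. Suppose
that corresponding friction losses differ by a factor of at most $e^\eps$,
$\eps\le1$, and let $\kappa=\beta/\alpha-1$. We show that corresponding flows
differ by at most $96\,\eps\,\Phi$ times the total flow, where
\begin{equation}\label{eq:Phi}
  \Phi=\min\big\{c^{1/3}+\kappa^2c,\ \sqrt L+\kappa L\big\}.
\end{equation}
Here, $c$ is the number of independent cycles and $L=\ln(nW)$, for a network
with $n$ pipes whose resistances differ by a factor of at most~$W$
(Theorem~\ref{thm:upper}). For every fixed law with exponent range
$[\alpha,\beta]$, and for $c\ge900$ and $L\ge50$, this is optimal up to an
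absolute factor, as long as $\eps\Phi$ is below a constant depending on the
law (Theorem~\ref{thm:main}).

The main contribution lies in the terms containing $\kappa$. They show that
any variation of the exponent, however small, changes the order of growth. In
particular, a stable symmetry theorem for the Colebrook--White law must lose a
factor proportional to the number of cycles, whereas this is not so for the
formula of Nikuradse. The reason is that a junction with two outgoing pipes of
different local exponents distributes a flow surplus in other proportions than
the flow itself. Many such junctions can separate the surplus from the main
stream and accumulate it.

Two ideas come from other areas. The upper bound compares the second moment
and the spread of a mass distribution, as Paterson et al.~\cite{PPTWZ} do for
the maximum overhang problem; this is also the origin of the exponent~$1/3$.
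Here, both quantities are followed along the level sets of one potential while
being measured with a second potential that belongs to different conductances.
The lower bound is modeled on cascades for isotope separation~\cite{Cohen}.
Its schedule is a weighted form of the greedy mass splitting studied by
Florescu, Peres, and R\'acz~\cite{FPR}.

The paper is organized as follows. Section~\ref{sec:model} sets up the
hydraulic model. Section~\ref{sec:upper} proves the upper bounds.
Section~\ref{sec:lower} constructs the matching networks and draws the
consequences for the optimization model. Section~\ref{sec:conclusion}
concludes.

\section{Mathematical Modeling of Mismatched Heating Networks}
\label{sec:model}

\subsection{Friction Laws}

A \emph{friction law} is an odd continuous function
$h\colon\mathbb R\to\mathbb R$ that is positive and continuously
differentiable on $(0,\infty)$ and whose \emph{exponent}
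\[
  E_h(m)=\frac{m\,h'(m)}{h(m)},\qquad m>0,
\]
lies in $[1,2]$. It gives the friction loss of a pipe as a function of the
mass flow. Integrating the exponent yields
\begin{equation}\label{eq:growth}
  \theta\,h(m)\le h(\theta m)\le\theta^2h(m)
  \qquad\forall\,m>0,\ \theta\ge1.
\end{equation}
We call $h$ a \emph{power law} if $E_h$ is constant. The model of~\cite{PRSU}
uses the power law $\zeta m\abs m$. A \emph{copy} of $h$ is a law
$m\mapsto\zeta h(m/d)$ with $\zeta,d>0$. We say that it \emph{operates at}
$\abs m/d$ if it carries the flow $m$.

\begin{remark}\label{rem:CW}
  The Colebrook--White formula defines the friction factor $\lambda$ at
  Reynolds number $\mathrm{Re}$ by
  $\lambda^{-1/2}=-2\log_{10}(k+2.51/y)$, where $y=\mathrm{Re}\sqrt\lambda$
  and $k\ge0$ is proportional to the relative roughness. For a pipe of length
  $\ell$ and diameter $d$, the Reynolds number is proportional to $m/d$ and
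  the friction loss to $\ell d^{-3}y^2$. Thus, pipes with the same $k$ are
  copies of one function. Put
  $\Lambda(y)=-\ln(k+2.51/y)=\ln10/(2\sqrt\lambda)$. Since $\mathrm{Re}$ is
  proportional to $y\Lambda(y)$, the exponent equals
  \[
    2\Big/\Big(1+\frac{2.51}{(ky+2.51)\,\Lambda(y)}\Big).
  \]
  This is strictly increasing, and it lies in $(1.6,2)$ if $\lambda\le0.08$.
  Take any nondegenerate compact interval of Reynolds numbers in this range
  and continue the function with constant exponents outside of it. The result
  is a friction law that is not a power law.
\end{remark}

\subsection{Supply and Return Flows}

We use the networks of~\cite{PRSU}. The supply part is a simple connected
graph $G=(V,A)$ with $n=\abs A$ pipes and $c=n-\abs V+1$ independent cycles.
The return part is a copy of $G$ with reversed arcs. Each node is joined to
its copy by a heating arc or by a demand arc, whose heat demand may be zero.
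Let $b_v$ be the flow that enters the supply part at $v$ through this arc.
Then $M=\sum_v\max\{b_v,0\}$ is the total flow through the suppliers; we
assume $M>0$.

Let $m^S_a$ and $m^R_a$ be the flows on the supply and return pipe belonging
to $a\in A$, each in its own orientation, and let $h^S_a$ and $h^R_a$ be the
friction laws of these pipes. For $\pi\in\mathbb R^V$ and $a=(u,v)$, write
$\nabla_a\pi=\pi_u-\pi_v$. Let $\pi^S$ be the supply pressure including its
hydrostatic term, and let $\pi^R$ be the negative of the corresponding
quantity in the return part. Then both parts solve a system
\begin{equation}\label{eq:flow}
  \sum_{a\in\delta^+(v)}m_a-\sum_{a\in\delta^-(v)}m_a=b_v\quad\forall\,v\in V,
  \qquad
  \nabla_a\pi=h_a(m_a)\quad\forall\,a\in A,
\end{equation}
with the same vector $b$. It is classical that \eqref{eq:flow} determines the
flow uniquely~\cite{BD}: it is the minimizer of the strictly convex function
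$\sum_a\int_0^{m_a}h_a$ subject to the balance equations. The flow runs from
higher to lower potential. It is therefore acyclic, which implies
$\abs{m_a}\le M$.

The symmetry theorem of~\cite[Section~3.2]{PRSU} states that $m^S=m^R$ if
$h^S_a=h^R_a$ for all $a$. We relax this hypothesis as follows.

\begin{assumption}\label{ass}
  There are numbers $1\le\alpha\le\beta\le2$ and $0\le\eps\le1$ such that for
  all $a\in A$:
  \begin{enumerate}
  \item[i)] The exponents of $h^S_a$ and $h^R_a$ lie in $[\alpha,\beta]$.
  \item[ii)] $\abs{\ln h^R_a(m)-\ln h^S_a(m)}\le\eps$ for all $m>0$.
  \end{enumerate}
\end{assumption}

We call $\eps$ the \emph{mismatch} and $\max_a\abs{m^S_a-m^R_a}/M$ the
\emph{asymmetry}. Moreover, we set
\[
  \kappa=\frac\beta\alpha-1\in[0,1],\qquad
  W=\frac{\max_ah^S_a(M)}{\min_ah^S_a(M)},\qquad L=\ln(nW).
\]
For the quadratic law, $W$ is the ratio of the largest to the smallest
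coefficient $\zeta_a$.

\section{Properties of Mismatched Heating Networks}
\label{sec:upper}

Assumption~\ref{ass} is in force throughout this section. We begin with an
elementary bound and then improve it for small $\kappa$ and for small $L$.

\subsection{A Bound from Cycle Decomposition}

\begin{lemma}\label{lem:cycles}
  For every $a\in A$, we have $\abs{m^S_a-m^R_a}\le\eps cM$.
\end{lemma}

\begin{proof}
  The difference $z=m^R-m^S$ is a circulation. Repeatedly choose a cycle that
  follows the signs of $z$ and subtract the largest possible amount along it.
  Each step lowers the number of independent cycles of the support. Hence,
  $z$ is a sum of at most $c$ cycle flows that all follow its signs.

  Potential differences sum to zero along a cycle. Each of these cycles thus
  contains an arc $a$ with $z_a\ne0$ and
  $z_a\,(h^R_a(m^R_a)-h^S_a(m^S_a))\le0$. On this arc, $m^S_a$ and $m^R_a$
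  are nonzero and have the same sign. Moreover, the flow of larger absolute
  value does not have the larger friction loss in absolute value. By
  Assumption~\ref{ass}~ii) and~\eqref{eq:growth}, we get
  $\abs{\ln(m^R_a/m^S_a)}\le\eps$, and so $\abs{z_a}\le\eps M$. Consequently,
  each cycle carries at most $\eps M$.
\end{proof}

\subsection{Linear Networks with Two Sets of Conductances}
\label{sec:linear}

A flow obeys the secant resistances $h(m)/m$, but a small perturbation of it
obeys the tangent resistances $h'(m)$. The two are proportional to each other
for a power law, but not in general. We therefore consider a connected graph
with $n$ arcs and $c$ independent cycles, possibly with parallel arcs, a
subset $A'\subseteq A$, and two positive conductance vectors with
\begin{equation}\label{eq:two}
  \sigma'_a\le\sigma_a\le(1+\kappa)\sigma'_a\quad\forall\,a\in A',
  \qquad \sigma'_a=\sigma_a\quad\forall\,a\notin A'.
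\end{equation}
Fix distinct nodes $x$, $y$, $s$. Let $\varphi\in[0,1]^V$ satisfy
$\varphi_x=1$, $\varphi_y=0$, and be $\sigma$-harmonic at all other nodes,
i.e., the flow $\sigma\nabla\varphi$ is conserved there. Let
$\Gamma\in\mathbb R^V$ satisfy $\Gamma_x=\Gamma_y=0$ and be such that
$w=\sigma'\nabla\Gamma$ is a unit flow from $s$ to $\{x,y\}$. By the maximum
principle, $0\le\Gamma\le\Gamma_s$. We orient the arcs such that $w\ge0$. The
quantity to be estimated is
\[
  S=\sum_{a\in A'}w_a\abs{\nabla_a\varphi}.
\]
For $t\in(0,\Gamma_s)$ that is not a value of $\Gamma$, let
$V_t=\{v:\Gamma_v>t\}$ and let $A_t$ be the set of arcs leaving $V_t$. Then
\begin{equation}\label{eq:cut}
  \sum_{a\in A_t}w_a=1.
\end{equation}
In particular, $w_a\le1$ for all $a$.

\begin{lemma}\label{lem:moment}
  We have
  $\sum_{a=(u,v)\in A}\sigma_a(\Gamma_u+\Gamma_v)(\nabla_a\varphi)^2
  \le\frac14+\kappa S$.
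\end{lemma}

\begin{proof}
  Let $\psi=\varphi-\varphi^2$. At a node $v\notin\{x,y\}$, harmonicity gives
  \[
    \sum_{a=\{v,u\}}\sigma_a(\varphi_v-\varphi_u)^2
    =\sum_{a=\{v,u\}}\sigma_a(\psi_v-\psi_u).
  \]
  Multiply by $\Gamma_v$ and sum over $v$. Since $\Gamma$ vanishes at $x$
  and $y$, the left side of the claim equals
  \[
    \sum_a\sigma_a\nabla_a\Gamma\,\nabla_a\psi
    =\sum_aw_a\nabla_a\psi
    +\sum_{a\in A'}\Big(\frac{\sigma_a}{\sigma'_a}-1\Big)w_a\nabla_a\psi.
  \]
  The first sum on the right is $\psi_s\le\frac14$, because
  $\psi_x=\psi_y=0$. The second is at most $\kappa S$, because
  $\abs{\nabla_a\psi}\le\abs{\nabla_a\varphi}$.
\end{proof}

\begin{lemma}\label{lem:spread}
  We have $\sum_{a\in A}w_a^2\abs{\nabla_a\varphi}\le\frac14+\kappa S$.
\end{lemma}

\begin{proof}
  For $a=(u,v)\in A_t$, define
  \[
    \varphi_a(t)=\varphi_u+\frac{\Gamma_u-t}{\Gamma_u-\Gamma_v}
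      (\varphi_v-\varphi_u),\qquad
    j_a=\sigma_a(\varphi_v-\varphi_u),\qquad
    j'_a=\sigma'_a(\varphi_v-\varphi_u).
  \]
  Then $-w_a\frac{d}{dt}\varphi_a(t)=j'_a$. Place the mass $w_a$ at the point
  $\varphi_a(t)$ for each $a\in A_t$. By~\eqref{eq:cut}, this gives a
  probability distribution on $[0,1]$. Its \emph{spread}~\cite{PPTWZ} is
  \[
    D(t)=\sum_{\{a,b\}\subseteq A_t}w_aw_b\,\abs{\varphi_a(t)-\varphi_b(t)}.
  \]
  We have $0\le D\le\frac14$, since $D=\int_0^1F(1-F)$ for the distribution
  function $F$. When $t$ passes the value $\Gamma_v$ of a node, the masses
  arriving at $\varphi_v$ and those leaving it have the same sum by flow
  conservation. Hence, $D$ extends to a continuous piecewise linear function
  on $(0,\Gamma_s)$.

  We claim that for every $\theta\in\mathbb R$,
  \begin{equation}\label{eq:partial}
    \sum_{a\in A_t}j_a=0,\qquad
    \sum_{a\in A_t:\,\varphi_a(t)>\theta}j_a\ge0,\qquad
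    \sum_{a\in A_t:\,\varphi_a(t)<\theta}j_a\le0.
  \end{equation}
  The equation holds because $\varphi$ is harmonic on $V_t$. Next, sum the
  harmonicity equations over $Y=\{u\in V_t:\varphi_u>\theta\}$. This shows
  that the terms $\sigma_a(\varphi_v-\varphi_u)$ over the arcs joining
  $u\in Y$ to $v\notin Y$ sum to zero. The terms with $v\in V_t$ are
  negative. Thus, the sum of $j_a$ over all $a=(u,v)\in A_t$ with
  $\varphi_u>\theta$ is nonnegative. Replacing the condition
  $\varphi_u>\theta$ by $\varphi_a(t)>\theta$ only removes negative terms and
  adds positive ones. This proves the first inequality, and the second
  follows by considering $-\varphi$.

  For all but finitely many $t$, arcs with equal values $\varphi_a(t)$ have
  equal derivatives, so that their values $j_a$ have the same sign. For
  such~$t$,
  \[
    -D'(t)=\sum_{b\in A_t}w_b\sum_{a\in A_t}
      \sign\big(\varphi_a(t)-\varphi_b(t)\big)\,j'_a.
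  \]
  Fix $b$, and let $P_>$, $P_=$, and $P_<$ be the sums of $j_a$ over the arcs
  for which $\varphi_a(t)$ is larger than, equal to, and smaller than
  $\varphi_b(t)$, respectively. By~\eqref{eq:partial},
  \[
    P_>-P_<\ge\abs{P_>+P_<}=\abs{P_=}\ge\abs{j_b}\ge\abs{j'_b}.
  \]
  Using \eqref{eq:two} and \eqref{eq:cut} to pass from $j_a$ to $j'_a$, we
  obtain
  \[
    -D'(t)\ge\sum_{b\in A_t}w_b\abs{j'_b}
      -\kappa\sum_{a\in A_t\cap A'}\abs{j'_a}.
  \]
  An arc $a$ belongs to $A_t$ on an interval of length $\nabla_a\Gamma$, and
  $\abs{j'_a}\nabla_a\Gamma=w_a\abs{\nabla_a\varphi}$. Integration over $t$
  now gives the claim.
\end{proof}

\begin{lemma}\label{lem:S}
  \begin{enumerate}
  \item[i)] If $c\ge1$, then $S\le(3c/2)^{1/3}+24\kappa^2c$.
  \item[ii)] Let $B\ge1$ satisfy $\sigma'_a\le B\min_{e\in A}\sigma'_e$ for
    all $a\in A'$, and let $\ell=1+\ln(n^2B)$. Then
    $S\le2+\sqrt\ell+\kappa\ell$.
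  \end{enumerate}
\end{lemma}

\begin{proof}
  i) We may assume $A'=A$, which only increases $S$. As long as possible,
  delete loops, delete nodes of degree one other than $x,y,s$, and merge the
  two arcs at a node of degree two other than $x,y,s$. Deleted arcs carry no
  flow. When merging, the resistances $1/\sigma$ and $1/\sigma'$ are added,
  which preserves~\eqref{eq:two}. It also preserves $S$, since $w$ is
  constant and $\varphi$ is monotone along the two arcs. Afterwards, all but
  three nodes have degree at least three. Together with
  $\abs V\ge n+1-c$, this implies $n\le3c+3\le6c$.

  Since $w_a\le\sigma_a(\Gamma_u+\Gamma_v)$ for $a=(u,v)$,
  Lemmas~\ref{lem:moment} and~\ref{lem:spread} yield
  \[
    \sum_a\big(w_a\abs{\nabla_a\varphi}\big)^{3/2}
    \le\Big(\sum_aw_a(\nabla_a\varphi)^2\Big)^{1/2}
       \Big(\sum_aw_a^2\abs{\nabla_a\varphi}\Big)^{1/2}
    \le\tfrac14+\kappa S.
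  \]
  By H\"older's inequality, $S^3\le6c\,(\frac14+\kappa S)^2$. If
  $\kappa S\le\frac14$, this gives $S^3\le3c/2$. Otherwise, it gives
  $S\le24\kappa^2c$.

  ii) Let $\underline\sigma=\min_e\sigma'_e$. Following a path from $s$ to
  $x$ shows $\Gamma_s\le n/\underline\sigma$. The arcs with $w_a\le1/n$
  contribute at most $1$ to $S$. Let $A''$ consist of the remaining arcs of
  $A'$. Each $a=(u,v)\in A''$ satisfies
  $\Gamma_u\ge\nabla_a\Gamma\ge t_0$ for $t_0=1/(nB\underline\sigma)$. Hence,
  by~\eqref{eq:cut},
  \[
    \sum_{a=(u,v)\in A''}w_a\frac{\nabla_a\Gamma}{\Gamma_u}
    \le\sum_{a=(u,v)\in A''}w_a\int_{\Gamma_v}^{\Gamma_u}\frac{dt}{\max\{t,t_0\}}
    \le\int_0^{n/\underline\sigma}\frac{dt}{\max\{t,t_0\}}=\ell.
  \]
  We have $(w_a\nabla_a\varphi)^2=(w_a\nabla_a\Gamma/\Gamma_u)\cdot
  \sigma'_a\Gamma_u(\nabla_a\varphi)^2$. The Cauchy--Schwarz inequality and
  Lemma~\ref{lem:moment} therefore give
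  \[
    S\le1+\sqrt{\ell(\tfrac14+\kappa S)}
     \le1+\tfrac12\sqrt\ell+\tfrac12\kappa\ell+\tfrac12S.\qedhere
  \]
\end{proof}

\subsection{Approximate Equality of Supply and Return Flows}

We can now prove the main result of this section.

\begin{theorem}\label{thm:upper}
  Under Assumption~\ref{ass}, every $e\in A$ satisfies
  \[
    \abs{m^S_e-m^R_e}\le\eps M\min\big\{c,\ \ 9c^{1/3}+96\kappa^2c,\ \
      24\sqrt L+28\kappa L\big\}.
  \]
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:cycles}, it remains to prove the last two bounds for
  $c\ge1$. Then $n\ge3$ and $L\ge1$. We deform the supply laws into the
  return laws and bound the speed of the flow on $e=(x,y)$.

  \emph{Interpolation.} For $\tau\in[0,1]$ and $m>0$, let
  $r_{a,\tau}(m)=h^S_a(m)^{1-\tau}h^R_a(m)^\tau/m$. The law
  $m\,r_{a,\tau}(m)$ has its exponent in $[\alpha,\beta]$. To avoid vanishing
  derivatives at $0$, take $0<\delta\le M/n$ and put $\chi(m)=\abs m$ for
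  $\abs m\ge\delta$ and $\chi(m)=(m^2+\delta^2)/(2\delta)$ otherwise. Define
  \[
    h_{a,\tau}(m)=m\,r_{a,\tau}(\chi(m)).
  \]
  This function is continuously differentiable, and
  $h'_{a,\tau}(m)=E\cdot r_{a,\tau}(\chi(m))$ with a factor $E\in[1,2]$,
  since $0\le m\chi'/\chi\le1$. For $\abs m\ge\delta$, we have
  $E\in[\alpha,\beta]$.

  Let $(f(\tau),\pi(\tau))$ solve~\eqref{eq:flow} for these laws, with one
  potential fixed. By the implicit function theorem, the solution is
  continuously differentiable in $\tau$. As $\delta\to0$, the laws for
  $\tau=0$ and $\tau=1$ converge uniformly to $h^S_a$ and $h^R_a$. By
  boundedness and uniqueness of the flows, $f(0)\to m^S$ and $f(1)\to m^R$.
  It thus suffices to bound $\abs{\dot f_e}$ independently of $\delta$ and
  $\tau$, where the dot denotes the derivative with respect to $\tau$.

  \emph{The derivative.} Fix $\tau$, let $E_a$ be the above factor at $f_a$,
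  and put
  \[
    \sigma_a=1/h'_{a,\tau}(f_a),\qquad
    p_a=\sigma_a\nabla_a\pi=f_a/E_a.
  \]
  Differentiating $\nabla_a\pi=h_{a,\tau}(f_a)$ gives
  $\sigma_a\nabla_a\dot\pi=\dot f_a+\xi_ap_a$ with $\abs{\xi_a}\le\eps$. Let
  $\varphi$ be as in Section~\ref{sec:linear}, and let
  $C=\sum_a\sigma_a(\nabla_a\varphi)^2\ge\sigma_e$ be the effective
  conductance between $x$ and $y$. Multiply the last equation by
  $\nabla_a\varphi$ and sum over $a$. Since $\dot f$ is a circulation, we get
  $C\,\nabla_e\dot\pi=\sum_a\xi_ap_a\nabla_a\varphi$. With
  $\nabla_e\varphi=1$, it follows that
  \begin{equation}\label{eq:speed}
    \abs{\dot f_e}
    =\Big|\frac{\sigma_e}{C}\sum_{a\ne e}\xi_ap_a\nabla_a\varphi
      -\Big(1-\frac{\sigma_e}{C}\Big)\xi_ep_e\Big|
    \le\eps\sum_a\abs{p_a\nabla_a\varphi}.
  \end{equation}

  \emph{The second conductances.} Let $A'=\{a:\abs{f_a}\ge M/n\}$. Put
  $\sigma'_a=\sigma_aE_a/\beta$ for $a\in A'$ and $\sigma'_a=\sigma_a$
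  otherwise, so that \eqref{eq:two} holds. The flow
  $\tilde w=\sigma'\nabla\pi$ equals $f/\beta$ on $A'$ and differs from
  $f/\beta$ by at most $M/(2n)$ on every other arc. Let $\tilde b$ be its
  balance vector and $\tilde M=\sum_v\max\{\tilde b_v,0\}$. Then
  $\tilde M\le M/\beta+M/2$, and hence $(1+\kappa)\tilde M\le2M$.

  For $s\notin\{x,y\}$, let $w^s$ be the unit flow of
  Section~\ref{sec:linear} and $q_s\in[0,1]$ the part of it that ends in $x$.
  Let $i$ be the unit electrical flow from $x$ to $y$ for $\sigma'$. By
  linearity,
  \[
    \tilde w=\sum_{s\ne x,y}\tilde b_s\,w^s
      +\Big(\tilde b_x+\sum_{s\ne x,y}\tilde b_sq_s\Big)\,i,
  \]
  and the coefficient of $i$ is at most $\tilde M$ in absolute value. Let
  $C'$ be the effective conductance between $x$ and $y$ for $\sigma'$. Then
  $C\le(1+\kappa)C'$, and so
  \[
    \sum_a\abs{i_a\nabla_a\varphi}
    \le\Big(\sum_a\frac{i_a^2}{\sigma'_a}\Big)^{1/2}
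       \Big(\sum_a\sigma_a(\nabla_a\varphi)^2\Big)^{1/2}
    =\sqrt{C/C'}\le\sqrt2.
  \]
  Let $S^\star$ be the maximum of $S$ over all $s$. We have
  $\abs{p_a}\le(1+\kappa)\abs{\tilde w_a}$ on $A'$ and $\abs{p_a}\le M/n$
  elsewhere. Thus, \eqref{eq:speed} implies
  \[
    \abs{\dot f_e}\le\eps\big(M+(1+\kappa)\tilde M(2S^\star+\sqrt2)\big)
    \le\eps M(4+4S^\star).
  \]

  Lemma~\ref{lem:S}~i) now gives the second bound of the theorem. For the
  third, \eqref{eq:growth} shows that $1/\sigma'_a\le2r_{a,\tau}(M)$ for all
  $a$ and $1/\sigma'_a\ge r_{a,\tau}(M)/n$ for $a\in A'$. So
  Lemma~\ref{lem:S}~ii) applies with $B=2\exp(2)\,nW$. Then
  $\ell\le3.7+3L\le7L$ and $S^\star\le5\sqrt L+7\kappa L$.
\end{proof}

\begin{remark}
  Since $M$ is the sum of the flows on the heating arcs, the first two bounds
  are linear inequalities in the flow variables. They hold regardless of the
  thermal constraints and reduce to the equations of~\cite{PRSU} for
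  $\eps=0$. The third bound is also linear once $W$ is replaced by an upper
  bound over the possible values of $M$.
\end{remark}

\section{Heating Networks with Large Asymmetry}
\label{sec:lower}

In this section, we fix one friction law $h$ and let $\alpha=\inf E_h$,
$\beta=\sup E_h$, $\kappa=\beta/\alpha-1$, and
$\bar\alpha=(\alpha+\beta)/2$. An \emph{$h$-network with mismatch $\eps$} is
a network with
\[
  h^S_a(m)=\zeta^S_a\,h(m/d_a),\qquad h^R_a(m)=\zeta^R_a\,h(m/d_a),\qquad
  \abs{\ln(\zeta^R_a/\zeta^S_a)}\le\eps\qquad\forall\,a\in A.
\]
In the setting of Remark~\ref{rem:CW}, corresponding pipes thus differ only in
their effective lengths. Such a network satisfies Assumption~\ref{ass} if
$\eps\le1$. We first prescribe flows and potentials and then find pipes that
produce them.

\subsection{Realization of a Single Pipe}

Since $\beta-\alpha\ge\kappa$, there are $\vartheta_1,\vartheta_2>0$ and
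$\gamma=\gamma_h\in(0,\frac12]$ such that
\begin{equation}\label{eq:gamma}
  E_h\le\bar\alpha-\tfrac\kappa4
  \text{ on }[(1-\gamma)\vartheta_1,(1+\gamma)\vartheta_1],\qquad
  E_h\ge\bar\alpha+\tfrac\kappa4
  \text{ on }[(1-\gamma)\vartheta_2,(1+\gamma)\vartheta_2].
\end{equation}
For a power law, we take $\gamma=\frac12$.

\begin{lemma}\label{lem:pipe}
  Let $m,P^S,P^R>0$ and $\abs z\le\gamma$ satisfy
  \begin{equation}\label{eq:slack}
    \big|\ln(P^R/P^S)-\bar\alpha\ln(1+z)\big|\le\eps+\kappa\abs z/6.
  \end{equation}
  Then there are $d,\zeta^S,\zeta^R>0$ with
  $\abs{\ln(\zeta^R/\zeta^S)}\le\eps$ and with $m/d$ between $\vartheta_1$
  and $\vartheta_2$ such that $\zeta^Sh(m/d)=P^S$ and
  $\zeta^Rh((1+z)m/d)=P^R$.
\end{lemma}

\begin{proof}
  The function $\vartheta\mapsto\ln h((1+z)\vartheta)-\ln h(\vartheta)$
  equals $\ln(1+z)$ times an average of $E_h$ between $\vartheta$ and
  $(1+z)\vartheta$. By~\eqref{eq:gamma} and continuity, between $\vartheta_1$
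  and $\vartheta_2$ it takes every value within distance
  $\frac\kappa4\abs{\ln(1+z)}\ge\kappa\abs z/6$ of $\bar\alpha\ln(1+z)$. We
  can thus choose $\vartheta$ such that its value is within $\eps$ of
  $\ln(P^R/P^S)$. Put $d=m/\vartheta$ and define $\zeta^S$ and $\zeta^R$ by
  the two equations.
\end{proof}

\subsection{The Separation Cascade}
\label{sec:cascade}

Let $U\ge1$ and $\eps>0$ with $\eps U\le\gamma$. The aim is an asymmetry of
order $\eps U$. Set
\[
  K=\min\{U,300/\kappa\},\qquad q=1+1/K\le2,\qquad\eta=\eps/200,
\]
where $K=U$ if $\kappa=0$. We say that a pipe has \emph{surplus} $z$ if its
return flow is $1+z$ times its supply flow. The surpluses in the cascade are
\[
  z_j=\eta K(q^j-1),\qquad z_{-j}=-z_j\qquad(j\ge0).
\]
Let $J\ge1$ be minimal with $z_J\ge\eta U$. The gaps are
$g_j=z_{j+1}-z_j=\eta q^j=\eta+z_j/K$. Distinguishing the two possible values
of $K$, we get
\begin{equation}\label{eq:gap}
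  \eta\le g_j\le2\eta+\kappa z_j/300\qquad(0\le j<J).
\end{equation}
Moreover, $z_J\le3\eta U\le\gamma$ and $q^{J-1}\le1+U/K\le2U$.

The network is built in rounds. A pipe whose end node has not been chosen yet
is \emph{open}. Open pipes are kept in bins $-J,\dots,J$, and those in bin $i$
have surplus $z_i$. Let $\mu_i$ be the total supply flow in bin $i$.
Initially, bin $0$ contains the unit inflow from the supplier and the other
bins are empty.

\emph{Firing} a bin $i$ with $\abs i<J$ creates a new node of \emph{level}
$i$, at which all open pipes of the bin end. Two new open pipes start at this
node and go to the bins $i+1$ and $i-1$. They divide the supply flow $\mu_i$
in the proportions $p^+_i$ and $p^-_i$ determined by
\[
  p^+_i+p^-_i=1,\qquad p^+_iz_{i+1}+p^-_iz_{i-1}=z_i.
\]
Hence, both the supply flow and the return flow are conserved at the node.
Explicitly, $p^\pm_0=\frac12$, and $p^+_i=1/(1+q)$, $p^-_i=q/(1+q)$ for $i>0$.
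Negative $i$ are symmetric. All proportions are at least $\frac13$. The first
node created is the supplier node $s$.

In each round, we simultaneously fire all bins $i$ with $\abs i<J$ and
\begin{equation}\label{eq:threshold}
  \mu_i\ge\frac{q^{-\abs i/2}}{24K}.
\end{equation}
Let $F_i$ be the total supply flow fired from bin $i$ so far. We stop after
the first round that ends with $F_0\ge U/2$. Note that $\mu_i=\mu_{-i}$ and
$F_i=F_{-i}$ after every round.

\begin{lemma}\label{lem:count}
  The process stops after $T\le30KU$ rounds and creates at most $432K^2U$
  nodes. Every pipe has a supply flow of at least $1/(102U^2)$. At the end,
  $X=\sum_{i>0}\mu_iz_i$ lies in $[\eta U/4,\,3\eta U/4]$.
\end{lemma}

\begin{proof}
  Firing a bin $i\ne0$ does not change $X$, while firing bin $0$ adds
  $\eta\mu_0/2$. Hence, $X=\eta F_0/2$ at all times. Since a round adds at
  most $1$ to $F_0$, we always have $F_0\le U/2+1\le3U/2$. This gives the
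  statement on $X$ once the process has stopped.

  For $0\le i<J$, the flow in the bins above $i$ is
  $p^+_iF_i-p^-_{i+1}F_{i+1}\ge0$. It follows that $F_1\le F_0$ and
  $F_{i+1}\le F_i/q$ for $i\ge1$. Thus,
  \[
    F_i\le2q^{-\abs i}F_0\quad\forall\,i,\qquad
    \sum_iF_i\le\Big(1+2\sum_{i\ge1}q^{1-i}\Big)F_0=(2K+3)F_0\le5KF_0.
  \]
  We also need
  \[
    \sum_{i\in\mathbb Z}q^{-\abs i/2}=K(\sqrt q+1)^2\le6K.
  \]

  Before each round, $F_0<U/2$. Therefore,
  $\mu_J\,\eta U\le X<\eta U/4$, so that $\mu_J+\mu_{-J}<\frac12$. The bins
  that violate~\eqref{eq:threshold} contain at most $\frac14$ in total. Hence,
  each round fires a flow of at least $\frac14$, which gives
  $T\le4\sum_iF_i\le30KU$. By~\eqref{eq:threshold}, the number of firings is
  at most
  \[
    \sum_i24Kq^{\abs i/2}F_i\le48KF_0\sum_iq^{-\abs i/2}\le432K^2U.
  \]
  Finally, each pipe carries at least
  $q^{-(J-1)/2}/(72K)\ge1/(72U\sqrt{2U})\ge1/(102U^2)$.
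\end{proof}

We complete the graph by three nodes $x$, $y$, $t$, where $t$ is the consumer.
The open pipes in the positive bins end at $x$, and all others end at $y$.
With $\mu^+=\sum_{i>0}\mu_i\le\frac12$, the inflow of $x$ is $\mu^+$ in the
supply part and $\mu^++X$ in the return part. We add two \emph{outlets}
$(x,t)$, $(y,t)$ and a \emph{bridge} $(x,y)$ with the flows
\begin{equation}\label{eq:end}
  m^S_{xt}=m^R_{xt}=\mu^++\tfrac X2,\qquad
  m^S_{yt}=m^R_{yt}=1-\mu^+-\tfrac X2,\qquad
  m^R_{xy}=-m^S_{xy}=\tfrac X2.
\end{equation}
Then $m^S$ and $m^R$ are unit flows from $s$ to $t$. The outlets also carry at
least $1/(102U^2)$, since $\mu^+>0$ is a sum of pipe flows and $X\le\frac12$.

\begin{lemma}\label{lem:network}
  Let $U\ge1$ and $0<\eps\le\gamma/U$. There is an $h$-network with mismatch
  $\eps$, one supplier, one consumer, $M=1$, and
  \[
    c\le900K^2U,\qquad n\le1800K^2U,\qquad L\le50KU,
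  \]
  in which some pipe $e$ has $m^R_e=-m^S_e\ge\eps U/1600$. All pipes operate
  between $(1-\gamma)\min\{\vartheta_1,\vartheta_2\}$ and
  $(1+\gamma)\max\{\vartheta_1,\vartheta_2\}$.
\end{lemma}

\begin{proof}
  We use the graph and flows defined above. For the bridge $e$, take the same
  copy $h_e$ of $h$ in both parts, such that it operates at $\vartheta_1$ and
  $h_e(1)=1/U$. By~\eqref{eq:growth} and Lemma~\ref{lem:count}, its friction
  loss $\nu=h_e(X/2)$ satisfies $\nu\le X/(2U)\le\eta$.

  \emph{Potentials.} Let $\omega_i=(1+z_i)^{\bar\alpha}\in[\frac14,\frac94]$.
  For a node $v$ of level $i$ created in round $k\in\{1,\dots,T\}$, set
  \[
    \pi^S_v=2^{T-k},\qquad\pi^R_v=\omega_i\,2^{T-k}.
  \]
  Further, set $\pi^S_x=\pi^R_y=0$, $\pi^S_y=\pi^R_x=\nu$, and
  $\pi^S_t=\pi^R_t=-1$. The bridge then satisfies its equation
  in~\eqref{eq:flow} in both parts. On an outlet, the surplus is $0$ and the
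  two potential differences are $1$ and $1+\nu$. So Lemma~\ref{lem:pipe}
  applies to the outlets.

  Consider any other pipe $a$. It starts at a node of some level $i$ and has
  surplus $z_{i'}$ with $i'=i\pm1$. Let $g=\abs{z_i-z_{i'}}$ and
  $R=\nabla_a\pi^R/\nabla_a\pi^S$. The derivative of $(1+z)^{\bar\alpha}$ is
  at most $3$ for $\abs z\le\frac12$, so $\abs{\omega_i-\omega_{i'}}\le3g$.
  If $a$ ends at a node created by a firing, then this node has level $i'$
  and belongs to a later round. For some $\theta\le\frac12$, we then have
  \[
    R=\frac{\omega_i-\theta\omega_{i'}}{1-\theta}
     =\omega_{i'}+\frac{\omega_i-\omega_{i'}}{1-\theta}.
  \]
  If $a$ ends at $x$ or $y$, then $R$ lies between $\omega_i-\nu$ and
  $\omega_i/(1-\nu)$, so that $\abs{R-\omega_i}\le3\nu\le3g$. In both cases,
  $\abs{R-\omega_{i'}}\le6g$, and hence $\abs{R/\omega_{i'}-1}\le24g$.
  By~\eqref{eq:gap}, $g\le2\eta+\kappa\abs{z_{i'}}/300$, which shows that
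  $24g\le\frac12$. Therefore, $R>0$ and
  \[
    \abs{\ln R-\bar\alpha\ln(1+z_{i'})}\le48g
    \le96\eta+0.16\,\kappa\abs{z_{i'}}\le\eps+\kappa\abs{z_{i'}}/6.
  \]
  This is~\eqref{eq:slack}, so Lemma~\ref{lem:pipe} provides the laws of $a$.
  Both prescribed flows now solve~\eqref{eq:flow}. By uniqueness, they are
  the flows of the network. The statement on $e$ follows from \eqref{eq:end}
  and $X\ge\eps U/800$.

  \emph{Size.} By Lemma~\ref{lem:count}, there are at most
  $864K^2U+3\le900K^2U$ pipes, which also bounds $c$. Apart from the bridge,
  each pipe has $\nabla_a\pi^S\in[\frac12,2^T]$ and
  $m^S_a\in[1/(102U^2),1]$. By~\eqref{eq:growth},
  $h^S_a(1)\in[\frac12,\,102^2U^42^T]$. Including the bridge, we get
  $W\le2\cdot102^2U^52^T$.

  To make the graph simple, split each pipe into two equal halves. This
  doubles $n$ and changes neither the flows nor $c$ and $W$. Using $K\le U$
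  and $T\le30KU$, we obtain
  \[
    L\le\ln(3600\cdot102^2)+8\ln U+30KU\ln2\le50KU.\qedhere
  \]
\end{proof}

\subsection{Optimality of the Bounds}

Let $\Delta_h(\eps,c,L)$ be the supremum of the asymmetry over all
$h$-networks with mismatch $\eps$, at most $c$ independent cycles, and
$\ln(nW)\le L$. We allow $L=\infty$, in which case $\Phi=c^{1/3}+\kappa^2c$.

\begin{theorem}\label{thm:main}
  Let $h$ be a friction law, $\kappa=\sup E_h/\inf E_h-1$, and $\gamma_h$ as
  in~\eqref{eq:gamma}. For all $0<\eps\le1$, $c\ge900$, and $L\ge50$, with
  $\Phi$ as in~\eqref{eq:Phi},
  \[
    \tfrac1{800}\min\{\gamma_h,\ 10^{-9}\eps\,\Phi\}
    \ \le\ \Delta_h(\eps,c,L)\ \le\ \min\{2,\ 96\,\eps\,\Phi\}.
  \]
  The lower bound holds for networks with one supplier and one consumer.
\end{theorem}

\begin{proof}
  The upper bound follows from Theorem~\ref{thm:upper} and
  $\abs{m_a}\le M$. For the lower bound, let
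  \[
    U_0=\min\Big\{
      \max\Big\{\Big(\frac c{900}\Big)^{1/3},\frac{\kappa^2c}{900\cdot300^2}\Big\},\
      \max\Big\{\Big(\frac L{50}\Big)^{1/2},\frac{\kappa L}{50\cdot300}\Big\}
    \Big\}.
  \]
  Then $U_0\ge1$ and $U_0\ge10^{-9}\Phi$. By the definition of $K$, every
  $U\in[1,U_0]$ satisfies $900K^2U\le c$ and $50KU\le L$. If $\eps\le\gamma$,
  apply Lemma~\ref{lem:network} with $U=\min\{U_0,\gamma/\eps\}$. Otherwise,
  apply it with $U=1$ and the smaller mismatch $\gamma$. In both cases, the
  asymmetry is at least $\min\{\gamma,\eps U_0\}/800$.
\end{proof}

We finally return to the optimization model of~\cite[Section~2.6]{PRSU}, with
its quadratic friction term replaced by copies of $h$. In this model, a
consumer with inlet temperature $T_v$ and flow $m$ receives the heat
$c_p\,m\,(T_v-\underline T)$, the outlet temperature of a supplier is at most
$\overline T$, and each pipe has a flow bound and binary flow direction
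variables.

\begin{corollary}\label{cor:dichotomy}
  Let $h$ be a friction law and $0<\eps\le\gamma_h$.
  \begin{enumerate}
  \item[i)] If $h$ is not a power law, there is a feasible instance on an
    $h$-network with mismatch $\eps$ and $O(\kappa^{-2}\eps^{-1})$ lossless
    pipes that has a pipe $e$ with
    \[
      m^R_e=-m^S_e\ge\gamma_hM/1600
    \]
    in every feasible solution. It becomes infeasible if the flows, or merely
    the flow direction variables, of corresponding pipes are required to be
    equal.
  \item[ii)] If $h$ is a power law, an $h$-network with mismatch $\eps$ and
    asymmetry $\theta$ has at least $(\theta/(9\eps))^3$ independent cycles.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Part~ii) is Theorem~\ref{thm:upper} with $\kappa=0$. For part~i), take the
  network of Lemma~\ref{lem:network} with $U=\gamma/\eps$ and use
  $K\le300/\kappa$. Let all heights and heat loss coefficients be zero, and
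  let $\overline T>\underline T$, with $\underline T$ above the ambient
  temperature. Attach a heating arc of sufficient capacity at $s$, a demand
  arc with heat demand $c_p(\overline T-\underline T)$ at $t$, and demand
  arcs with zero heat demand at all other nodes. Bound the flows on the two
  supply pipes entering $t$ by their values in~\eqref{eq:end}, and all other
  pipe flows by $1$.

  The flows of Lemma~\ref{lem:network} extend to a feasible solution, with
  temperature $\overline T$ in the supply part, $\underline T$ in the return
  part, and a pump head large enough for the minimal pressure differences.
  Conversely, consider any feasible solution. All supply nodes that receive
  flow have the outlet temperature of the supplier. This temperature exceeds
  $\underline T$, because $t$ has a positive demand. Hence, the arcs with
  zero demand carry no flow. The temperature bound now gives $M\ge1$, and the
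  flow bounds at $t$ give $M\le1$. So the flows are those of
  Lemma~\ref{lem:network}.
\end{proof}

\begin{remark}
  For the Colebrook--White law, fix a relative roughness and an interval of
  Reynolds numbers as in Remark~\ref{rem:CW}. We can choose $\vartheta_1$,
  $\vartheta_2$, and $\gamma$ such that all pipes in Lemma~\ref{lem:network}
  operate in the interior of this interval. Thus,
  Corollary~\ref{cor:dichotomy}~i) does not depend on how the law is
  continued outside of it, and it needs no laminar or nearly stagnant pipes.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For friction laws with exponents between $1$ and $2$, this paper has
determined, up to constant factors, how far the equality of supply and return
flows extends to mismatched pipes. Unless the law is a power law, the
elementary bound $\eps cM$ of Lemma~\ref{lem:cycles} cannot be improved by
more than a constant depending on the law, as long as $\eps c\le1$ and
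$c\ge900$. On the other hand, a constant asymmetry requires $nW$ to be
exponential in $1/\eps$, so symmetry remains approximately valid for moderate
pipe data and small mismatch.

The constants have not been optimized, and the lower bound concerns orders of
growth rather than networks of today's size. Open questions include the best
constants, the worst case for planar networks, and laws that describe the
transition from laminar to turbulent flow, where the exponent can exceed $2$.

\begin{small}
\begin{thebibliography}{99}

\bibitem{BD}
G.~Birkhoff and J.~B. Diaz, ``Non-linear network problems,''
\emph{Quarterly of Applied Mathematics}, vol.~13, pp.~431--443, 1956.

\bibitem{Cohen}
K.~Cohen, \emph{The Theory of Isotope Separation as Applied to the Large-Scale
Production of U$^{235}$}. McGraw-Hill, 1951.

\bibitem{Colebrook}
C.~F. Colebrook, ``Turbulent flow in pipes, with particular reference to the
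transition region between the smooth and rough pipe laws,''
\emph{Journal of the Institution of Civil Engineers}, vol.~11, pp.~133--156,
1939.

\bibitem{FPR}
L.~Florescu, Y.~Peres, and M.~Z. R\'acz, ``Optimal control for diffusions on
graphs,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~32, 2018.

\bibitem{Guha}
S.~Guha, ``Random cut forests, games and diffusion over approximately nested
anisotropic local geometry,'' arXiv:2611.19548, 2026.

\bibitem{KPRS}
M.~Klimm, M.~E. Pfetsch, R.~Raber, and M.~Skutella, ``On the robustness of
potential-based flow networks,'' preprint, TRR~154, 2019.

\bibitem{PPTWZ}
M.~Paterson, Y.~Peres, M.~Thorup, P.~Winkler, and U.~Zwick, ``Maximum
overhang,'' \emph{American Mathematical Monthly}, vol.~116, pp.~763--787,
2009; arXiv:0707.0093.

\bibitem{PRSU}
M.~E. Pfetsch, L.~Rehlich, F.~Steinke, and S.~Ulbrich, ``Global optimization
of flexible district heating networks,'' arXiv:2608.18046, 2026.

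\bibitem{Rossignol}
R.~Rossignol, ``Noise-stability and central limit theorems for effective
resistance of random electric networks,'' \emph{Annals of Probability},
vol.~44, 2016; arXiv:1206.3856.

\bibitem{SRS}
A.~Schild, S.~Rao, and N.~Srivastava, ``Localization of electrical flows,'' in
\emph{Proc.\ SODA}, 2018; arXiv:1708.01632.

\bibitem{TK}
A.~F. Taha and M.~H. Kazma, ``Stability and controllability margins of water
network hydraulics,'' arXiv:2605.01707, 2026.

\end{thebibliography}
\end{small}

\end{document}
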